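# Exact error floor and optimal perturbation law of randomised-difference descent for nonsmooth stochastic convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomised-difference descent estimates a gradient by dividing a difference of function values by the entries of a random perturbation. On smooth strongly convex problems it converges for every admissible perturbation law. This paper asks how the law determines the attainable accuracy when the objective is the sum of a smooth $\mu$-strongly convex term and a nonsmooth $K$-Lipschitz convex term. For every symmetric law $P$, the worst almost sure limiting error over all dimensions is shown to be exactly $\kappa(P)K/\mu$, where $\kappa$ is an explicit one-dimensional functional. The optimal law is then found for every value of the ratio $R$ between the largest and smallest permitted magnitudes. Its constant is $(c_*+o(1))/\log R$ with $c_*\approx2.53$, whereas random signs have constant one. Letting $R$ grow polynomially restores almost sure convergence at rate $1/\log t$, with a sharp constant.

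## 1 | INTRODUCTION

We study the problem

$$\min_{w\in\Omega}F(w)=\mathbb E[f(w;\xi)],\tag{1}$$

where $\Omega\subset\mathbf R^m$ is nonempty, closed and convex, and only noisy values of $f$ are available. Geng, Huang and Zhao [1] solve (1) by stochastic randomised-difference descent (SRDD), a projected form of simultaneous perturbation stochastic approximation [2, 3]. They ask only that each entry $X$ of the perturbation satisfy

$$1/b\le|X|\le a,\qquad\mathbb E[1/X]=0.\tag{2}$$

We call such a law *admissible*, and we call $R=ab$ its *range*. For smooth strongly convex objectives, every admissible law gives almost sure convergence [1]. In the classical smooth theory, random signs ($R=1$) are asymptotically optimal [4], although other laws can do better over very few iterations [5].

The experiments in [1], however, use a law of range 5, and they include the nonsmooth lasso objective. This suggests a question: *does the range buy any accuracy on nonsmooth problems, and which law makes the best use of it?*

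The literature on nonsmooth problems does not answer this. Spherical and Gaussian schemes [6–8] achieve polynomial rates because their mean is the gradient of a smoothed objective. Division by the perturbation does not give this property. Convergence statements for divided differences on nondifferentiable objectives appear in [9, 10], each under its own hypotheses. We use neither, and Theorem 4 shows that no such statement holds under our assumptions. General results on biased gradients [11, 12] start from a bound on the bias, and do not determine the bias caused by nonsmoothness. Table 1 compares the results.

**TABLE 1** Related results on derivative-free optimisation

| Reference | Perturbation | Objective | Result |
|---|---|---|---|
| [2, 4] | Divided by | Smooth | Convergence; random signs optimal |
| [1] | Divided by | Smooth, strongly convex | Convergence for every admissible law |
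| [6–8] | Multiplied by | Nonsmooth, convex | Polynomial rates |
| This paper | Divided by | Nonsmooth, strongly convex | Exact floor, optimal law, sharp rate |

Our contributions are the following.

- We bound the almost sure limiting error by $\kappa(P)K/\mu$, independently of the dimension. The bound is exact for every symmetric law (Theorems 1 and 2).
- For every $R$, we find a law with the smallest floor among all admissible laws of that range, symmetric or not (Theorem 3).
- We show that a floor of order $1/\log R$ is unavoidable already in dimension three (Theorem 4).
- We prove almost sure convergence when the range grows, with a matching lower bound on the rate (Theorem 5).

Three classical ideas enter the proofs. Lemma 1 is an integration identity of the kind used for the zero-bias transformation [13]. Sharpening the Cauchy–Schwarz inequality over monotone functions goes back to Moriguti [14]. Lemma 4 exploits monotonicity in the maximum norm, in the spirit of [15].

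Section 2 states the algorithm and assumptions. Section 3 contains the results and proofs, Section 4 evaluates the constants, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $w^i$ is the $i$th entry of $w$, and $\mathcal P_\Omega$ is the projection onto $\Omega$. The right partial derivative is $\partial_i$. The variable $U$ is uniform on $[0,1]$ and independent of everything else. If $X\sim P$, then $\bar P$ is the law of $X$ multiplied by an independent fair sign.

## 2 | THE SRDD ALGORITHM WITHOUT SMOOTHNESS

**ALGORITHM 1** (SRDD [1]). Fix $w_1\in\Omega$. For $t=1,2,\dots$, draw $\xi_t$ and $\Delta_t\in\mathbf R^m$, and set

$$d_t=\frac{f(w_t+\beta_t\Delta_t;\xi_t)-f(w_t-\beta_t\Delta_t;\xi_t)+\varepsilon_t}{2\beta_t}\,\Delta_t^{-1},\qquad w_{t+1}=\mathcal P_\Omega(w_t-\eta_td_t).$$

Here $\Delta_t^{-1}$ is the entrywise reciprocal and $\varepsilon_t$ is observation noise. Let $\mathcal F_t$ be generated by all variables drawn before iteration $t$, and put $\bar d_t=\mathbb E[d_t|\mathcal F_t]$.

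**Assumption 1.** $f=g+h$, with $g(0;\xi)$ and $h(0;\xi)$ integrable. The gradient of $g(\cdot;\xi)$ is $L$-Lipschitz, $\mathbb E\|\nabla g(0;\xi)\|^2<\infty$, and $\bar g=\mathbb Eg(\cdot;\xi)$ is $\mu$-strongly convex.

**Assumption 2.** $h(\cdot;\xi)$ is convex and $K$-Lipschitz on $\mathbf R^m$.

**Assumption 3.** The $\xi_t$ are i.i.d., and the entries $\Delta_t^i$ are i.i.d. with an admissible law $P$. The sequences $\{\xi_t\}$, $\{\Delta_t\}$ and $\{\varepsilon_t\}$ are independent, $\mathbb E[\varepsilon_t|\mathcal F_t]=0$, and $\sup_t\mathbb E\varepsilon_t^2<\infty$.

**Assumption 4.** $\eta_t,\beta_t>0$, $\beta_t\downarrow0$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2/\beta_t^2<\infty$.

*Remark 1.* The Lipschitz condition is placed on $h$ alone, so that $\Omega$ may be unbounded. The entries share one law, as in the experiments of [1]. Monotonicity of $\beta_t$ is used only for the lower bounds.

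Let $w_*$ be the solution of (1). For $X\sim P$, define

$$\kappa(P)=\sup\big\{|\mathbb E\phi(X)-\mathbb E\phi(UX)|:\ \phi:\mathbf R\to\mathbf R\text{ nondecreasing},\ \operatorname{Var}\phi(X)\le1\big\}.\tag{3}$$

*Remark 2.* The number $\kappa(P)$ is unchanged by rescaling $X$. To see that it is finite, normalise $\phi(0)=0$, so that $|\phi(X)-\phi(UX)|\le|\phi(X)|$. Considering two independent copies of $X$ with opposite signs gives

$$\operatorname{Var}\phi(X)\ge\min\{\mathbb P(X>0),\mathbb P(X<0)\}\,\mathbb E\phi(X)^2.$$

Both probabilities are positive by (2). In particular, $\kappa$ is uniformly bounded over symmetric laws.

## 3 | ERROR FLOOR AND CONVERGENCE OF SRDD

For a function $H$, write

$$D_\beta H(w)=\mathbb E\Big[\frac{H(w+\beta\Delta)-H(w-\beta\Delta)}{2\beta}\,\Delta^{-1}\Big].$$

Thus $\bar d_t=D_{\beta_t}F(w_t)$. Constants denoted by $C$ do not depend on $t$ or $b$. We begin with three lemmas.

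**Lemma 1.** *Let $H$ be convex or continuously differentiable, and let $\Delta$ have independent admissible entries. Let $\Delta^{(i)}$ be $\Delta$ with its $i$th entry multiplied by $U$. Then*

$$[D_\beta H(w)]^i=\frac12\sum_\pm\mathbb E\,\partial_iH(w\pm\beta\Delta^{(i)}).\tag{4}$$

*Proof.* The left side is $\frac12\sum_\pm\mathbb E[H(w\pm\beta\Delta)/(\pm\beta\Delta^i)]$. Subtract from each numerator its value with $\Delta^i$ replaced by zero. This does not change the expectation, by independence and (2). Each quotient is now the average of $\partial_iH$ along a segment, which gives (4). □

**Lemma 2.** *Let $H$ be convex and $K$-Lipschitz. Under Assumption 3, for every $w$ there is a vector $\zeta$ such that*

$$\|D_\beta H(w)-\zeta\|\le\kappa(P)K,\qquad H(y)\ge H(w)+\langle\zeta,y-w\rangle-Ka\sqrt m\,\beta\quad\text{for all }y.$$

*Proof.* First let $H$ be continuously differentiable. Put $\zeta_\pm=\mathbb E\nabla H(w\pm\beta\Delta)$. Let $\phi_i^\pm(x)$ be the expectation of $\partial_iH(w\pm\beta\Delta)$ with $\Delta^i$ fixed at $x$. By convexity, $\phi_i^\pm$ is monotone. Also $\mathbb E\phi_i^\pm(X)=\zeta_\pm^i$. Hence (3) and Jensen's inequality give

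$$\sum_i\big(\mathbb E\phi_i^\pm(UX)-\zeta_\pm^i\big)^2\le\kappa(P)^2\sum_i\mathbb E\phi_i^\pm(X)^2\le\kappa(P)^2K^2.$$

By (4), the first claim holds for $\zeta=(\zeta_++\zeta_-)/2$. For the second, average

$$H(y)\ge H(w\pm\beta\Delta)+\langle\nabla H(w\pm\beta\Delta),y-w\rangle-K\beta\|\Delta\|$$

over the sign and $\Delta$, and use convexity at the midpoint $w$.

A general $H$ is a uniform limit of its mollifications, which are convex and $K$-Lipschitz. Their vectors $\zeta$ are bounded by $K$, and any limit point satisfies both claims. □

**Lemma 3.** *Under Assumptions 1–4, with $V_t=\|w_t-w_*\|^2$,*

$$\langle\bar d_t,w_t-w_*\rangle\ge\mu V_t-(\kappa(P)K+C\beta_t)\sqrt{V_t}-C\beta_t,\tag{5}$$

$$\mathbb E\|d_t\|^2\le Cb^2\big(1+\mathbb EV_t+\beta_t^{-2}\mathbb E\varepsilon_t^2\big).\tag{6}$$

*Proof.* By (4), $\|D_{\beta_t}\bar g(w_t)-\nabla\bar g(w_t)\|\le Lam\beta_t$. Take $\zeta$ from Lemma 2 with $H=\mathbb Eh(\cdot;\xi)$. Strong convexity of $\bar g$ gives

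$$\langle\nabla\bar g(w_t)+\zeta,w_t-w_*\rangle\ge F(w_t)-F(w_*)+\tfrac\mu2V_t-C\beta_t.$$

Since $F(w_t)-F(w_*)\ge\mu V_t/2$, we obtain (5). For (6), use $\|\Delta_t^{-1}\|\le b\sqrt m$ and note that the noise-free difference quotient has absolute value at most $a\sqrt m\,(K+\|\nabla g(0;\xi_t)\|+L\|w_t\|+La\sqrt m\,\beta_t)$. □

**Theorem 1.** *Under Assumptions 1–4,*

$$\limsup_{t\to\infty}\|w_t-w_*\|\le\kappa(P)\,K/\mu\quad\text{a.s.}$$

*Proof.* Projection is nonexpansive, so

$$V_{t+1}\le V_t-2\eta_t\langle d_t,w_t-w_*\rangle+\eta_t^2\|d_t\|^2.\tag{7}$$

Since $b^2\eta_t\to0$, inequalities (5)–(7) give, for large $t$,

$$\mathbb EV_{t+1}\le(1-\mu\eta_t/2)\,\mathbb EV_t+C(1+\kappa(P)^2)\eta_t+Cb^2\eta_t^2/\beta_t^2.\tag{8}$$

Lemma A.1 in the Appendix shows that $\sup_t\mathbb EV_t<\infty$. By (6), $\sum_t\eta_t^2\mathbb E\|d_t\|^2<\infty$.

Let $r_t\in(0,1]$ be deterministic and nonincreasing, and put $Y_t=(V_t+r_t^2)^{1/2}$. We have $Y_{t+1}\le Y_t+(V_{t+1}-V_t)/(2Y_t)$ and $V_t/Y_t\ge Y_t-r_t$. Therefore (5) and (7) imply

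$$Y_{t+1}\le(1-\mu\eta_t)Y_t+\eta_t\big(\kappa(P)K+\mu r_t+C\beta_t/r_t\big)+e_t,\tag{9}$$

where

$$e_t=\eta_tM_t+\frac{\eta_t^2\|d_t\|^2}{2r_t},\qquad\mathbb E[M_t|\mathcal F_t]=0,\qquad\mathbb EM_t^2\le\mathbb E\|d_t\|^2.\tag{10}$$

Take $r_t\equiv r$. Then $\sum_te_t$ converges almost surely, because its first part is an $L^2$-bounded martingale and its second part has finite expectation. Lemma A.1 gives $\limsup_tY_t\le\kappa(P)K/\mu+r$. Let $r\to0$. □

*Remark 3.* If $H$ is a sum of functions of single coordinates, then (4) is an average of subgradients at the points $w\pm\beta U\Delta$. Lemma 2 and Theorem 1 then hold with zero in place of $\kappa(P)$. So SRDD does solve strongly convex lasso problems, in agreement with the experiments of [1].

We next construct problems on which Theorem 1 is sharp. Fix $n\le m$. Let $T_k(w)$ be the sum of the $k$ largest of $w^1,\dots,w^n$, and let $\mathbf 1$ have its first $n$ entries equal to one and the rest zero. A *test problem* has $\Omega=\mathbf R^m$, no noise, and

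$$f(w)=\frac\mu2\|w\|^2+h(w),\qquad h(w)=\sum_{k=1}^{n-1}c_kT_k(w)-\sum_{i=1}^np_iw^i,\qquad c_k\ge0,\quad h\ge0.$$

Its solution is $w_*=0$.

Reflecting some coordinates turns a run of SRDD into a run on the reflected problem, with the same entries of $\Delta_t$ reversed in sign. In constructing examples we may therefore reverse any fixed set of perturbation entries. The reflected problems are also called test problems.

**Lemma 4.** *Let Assumptions 3 and 4 hold, possibly with some perturbation entries reversed. If $h$ is as above and $D_1h(0)=-\delta\mathbf 1$, then $w_t\to(\delta/\mu)\mathbf 1$ almost surely.*

*Proof.* Put $G=D_1h$. By homogeneity, $\bar d_t=\mu w_t+G(w_t/\beta_t)$. For $i\le n$,

$$\partial_iT_k(w)=\mathbb I\{w^i\ge\text{the }k\text{th largest of }(w^j)_{j\le n,\,j\ne i}\}.\tag{11}$$

By (4), $G^i(z)$ is therefore nonincreasing in $z^j$ for $j\ne i$. The function $h$ is affine and nonnegative along lines parallel to $\mathbf 1$, so $h$ and $G$ are constant along them. Directly from its definition, $G^i$ is $Kb$-Lipschitz. These three properties give

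$$G^i(z)\le-\delta+Kb\Big(z^i-\min_{j\le n}z^j\Big),\qquad i\le n.\tag{12}$$

Consider $\Phi_r(w)=-r\log\sum_{i\le n}e^{-w^i/r}$. This function is nonincreasing in $r$, its gradient $\pi$ is a probability vector, and its Hessian has norm at most $1/r$. Moreover,

$$\Phi_r(w)\le\min_{i\le n}w^i\le\langle\pi,w\rangle\le\Phi_r(w)+r\log n.$$

For positive nonincreasing $r_t$, put $W_t=\Phi_{r_t}(w_t)$. Taylor's formula and (12) yield

$$W_{t+1}\ge(1-\mu\eta_t)W_t+\eta_t(\delta-Cbr_t/\beta_t)-e_t,\tag{13}$$

with $e_t$ of the form (10).

Take $r_t=r\beta_t$. There is no noise, so $\mathbb E\|d_t\|^2$ is bounded by (6) and (8). As $\sum_t\eta_t^2/\beta_t<\infty$, the series $\sum_te_t$ converges almost surely. Applying Lemma A.1 to $-W_t$ and letting $r\to0$ gives $\liminf_t\min_{i\le n}w_t^i\ge\delta/\mu$.

The field $-G(-z)$ has the same three properties. The same argument for $-w_t$ therefore gives $\limsup_t\max_{i\le n}w_t^i\le\delta/\mu$. For $i>n$ we have $G^i=0$, and Lemma A.1 applied to $\pm w_t^i$ gives $w_t^i\to0$. □

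*Remark 4.* The same proof allows observation noise if $\sum_t\eta_t^2/\beta_t^3<\infty$.

We shall mainly use the nonnegative functions

$$h_c(w)=\sum_kc_k\Big(T_k(w)-\frac kn\langle\mathbf 1,w\rangle\Big).$$

Almost everywhere, the first $n$ entries of $\nabla h_c$ are a permutation of the numbers $\sum_kc_k(\mathbb I\{j\le k\}-k/n)$, $j\le n$. Its Lipschitz constant thus satisfies

$$K^2/n=\sum_{k,l}c_kc_l\,\Lambda(k/n,l/n),\qquad\Lambda(u,u')=\min\{u,u'\}-uu'.\tag{14}$$

**Theorem 2.** *Let Assumptions 3 and 4 hold, and let $\epsilon>0$. In every sufficiently large dimension there is a test problem on which $w_t$ converges almost surely to a point $w_\infty$ with*

$$\|w_\infty-w_*\|\ge(\kappa(\bar P)-\epsilon)\,K/\mu.$$

*In particular, the constant in Theorem 1 is exact for every symmetric law.*

*Proof.* Let $X\sim\bar P$ and assume $\epsilon<\kappa(\bar P)$. The substitution $\phi(x)\mapsto-\phi(-x)$ shows that the absolute value in (3) may be dropped. By bounded approximation, there is a finite sum $\phi=\sum_j\alpha_j\mathbb I\{x>s_j\}$ with $\alpha_j>0$ and

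$$\mathbb E\phi(X)-\mathbb E\phi(UX)>(\kappa(\bar P)-\epsilon)\sqrt{\operatorname{Var}\phi(X)}.\tag{15}$$

Terms with $\mathbb P(X>s_j)\in\{0,1\}$ affect neither side, so we discard them.

Choose $0<q_j<\mathbb P(X>s_j)$. For large even $n$, put $k_j=\lfloor nq_j\rfloor$ and $c_k=\sum_{j:k_j=k}\alpha_j$. Reverse half of the first $n$ perturbation entries. Their joint law is preserved by permutations within each half, and exchanging the halves changes it only by a global sign. Since $D_1$ is unchanged by a global sign, $D_1h_c(0)=-\delta_n\mathbf 1$ for some $\delta_n$.

For either sign, the fraction of the first $n$ entries of $\pm\Delta$ that exceed $s_j$ tends in probability to $\mathbb P(X>s_j)>q_j$. After any one entry is deleted, the $k_j$th largest therefore exceeds $s_j$ with probability tending to one. By (4), (11) and (14),

$$\liminf_n\delta_n\ge\sum_j\alpha_j\big(q_j-\mathbb P(UX>s_j)\big),\qquad\frac{K^2}n\to\sum_{j,l}\alpha_j\alpha_l\Lambda(q_j,q_l).$$

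As $q_j\uparrow\mathbb P(X>s_j)$, the right sides tend to $\mathbb E\phi(X)-\mathbb E\phi(UX)$ and $\operatorname{Var}\phi(X)$. By (15), we can fix the $q_j$ and then $n$ so that $\sqrt n\,\delta_n\ge(\kappa(\bar P)-\epsilon)K$. Lemma 4 completes the proof for every $m\ge n$. □

It remains to minimise $\kappa$. Fix $R\ge1$. For $\omega>0$, put $N(s)=s^2+\omega^2$, and define $v\le1$, $\gamma$ and $y$ by

$$\int_v^1\frac{2(1-s)}{N(s)}\,ds=\log R,\qquad\gamma=\frac{N(v)}2-v,\qquad y(s)=\exp\int_v^s\frac{2(1-u)}{N(u)}\,du.\tag{16}$$

The first integral increases strictly from $0$ to $\infty$ as $v$ decreases, so $v$ is unique and continuous in $\omega$. The function $y$ maps $[v,1]$ increasingly onto $[1,R]$. Let $S$ have density $2/(ZN(s)^2)$ on $(v,1)$ and an atom of mass $1/(ZN(1))$ at $1$, where $Z$ is the normalising constant.

**Theorem 3.** *There is $\omega>0$ with $\mathbb ES=\gamma$. For such an $\omega$, let $P_R^*$ be the law of $y(S)$ multiplied by a fair sign. This law minimises $\kappa$ among symmetric laws of range at most $R$, with minimum*

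$$\kappa_*(R)=\sqrt{(\omega^2-\gamma^2)/2}.$$

*Let $\psi\approx1.9372$ be the root of $\psi\cot\psi=\cos2\psi$ in $[\pi/2,3\pi/4]$, and put $A=\psi-\sin\psi\cos\psi$. Then*

$$\lim_{R\to\infty}\kappa_*(R)\log R=c_*:=\sqrt{2\psi^3/A}\approx2.53.$$

*Proof.* *Step 1: existence.* Integration gives $\mathbb ES=1/(ZN(v))$, so $0<\mathbb ES\le1$. At $\omega=2$ we have $\gamma\ge3/2$. As $\omega\to0$, $v$ tends to the solution $v_0\in(0,1]$ of $\int_{v_0}^12(1-s)s^{-2}ds=\log R$, and $\gamma\to v_0^2/2-v_0<0$. By continuity, $\mathbb ES=\gamma$ for some $\omega$.

*Step 2: an identity for all symmetric laws.* Define $\tau=y^{-1}$ on $[1,R]$, $\tau=-\gamma$ on $(-\infty,1)$, and $\tau=1$ on $(R,\infty)$. Since $-\gamma\le v$, this function is nondecreasing. From $y'=2(1-s)y/N$ we obtain

$$\big[y\,(s-N/2)\big]'=sy',\qquad\Big[\frac1{yN}\Big]'=-\frac2{yN^2}.\tag{17}$$

The first identity, together with $\int_0^1\tau=v-N(v)/2$, gives

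$$\tau(x)-\mathbb E\tau(Ux)=\tfrac12\big(\tau(x)^2+\omega^2\big),\qquad1\le x\le R.$$

For $x<0$ the left side is zero. Put $\nu=(\omega^2-\gamma^2)/2$. Every symmetric $X$ with $1\le|X|\le R$ then satisfies

$$\mathbb E\tau(X)-\mathbb E\tau(UX)=\tfrac12\big(\mathbb E\tau(X)^2+\nu\big).\tag{18}$$

*Step 3: optimality.* Let $X\sim P_R^*$, so that $\mathbb E\tau(X)=0$. By the second identity in (17), the density of $Uy(S)$ at $y(s)$, for $v<s<1$, is

$$\mathbb E[y(S)^{-1};S>s]=\frac1{Zy(s)N(s)}.$$

Multiplication by $y'(s)$ gives $(1-s)$ times the density of $S$. Also $1-\tau$ vanishes at the atom $R$. Thus, on $[1,R]$, the law of $UX$ is $(1-\tau)P_R^*$. It follows that $\mathbb P(0<UX<1)=\mathbb ES/2=\gamma/2$.

Let $\phi$ be nondecreasing. On $\{0<UX<1\}$ we have $\phi(UX)\ge\mathbb E[\phi(X)|X<0]$, and on $\{X<0\}$ we have $\phi(UX)\ge\phi(X)$. Adding the three contributions gives

$$\mathbb E\phi(X)-\mathbb E\phi(UX)\le\mathbb E[\phi(X)\tau(X)],\quad\text{with equality for }\phi=\tau.\tag{19}$$

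By the Cauchy–Schwarz inequality and symmetry, $\kappa(P_R^*)^2=\mathbb E\tau(X)^2$. Comparing (18) with (19) gives $\mathbb E\tau(X)^2=\nu$, and $\nu>0$ because $\gamma>0$.

For any symmetric law on $\{1\le|x|\le R\}$, the right side of (18) is positive and at least $\sqrt{\nu\operatorname{Var}\tau(X)}$. Hence its $\kappa$ is at least $\sqrt\nu$.

*Step 4: large $R$.* We have $-\gamma\le v\le\mathbb ES=\gamma\le\min\{1,\omega\}$. Thus (16) gives $\log R\le4\pi/\omega$, and so $\omega\to0$. Write $v=\omega\cot\theta$ with $\theta\in[\pi/4,3\pi/4]$. Rescaling the integrals by $\omega$ gives

$$\omega\log R=2\theta+o(1),\qquad\omega^3Z=\theta-\sin\theta\cos\theta+o(1),\qquad\gamma/\omega=-\cot\theta+o(1).$$

Since $\gamma=1/(ZN(v))>0$, every limit point of $\theta$ lies in $[\pi/2,3\pi/4]$ and solves

$$(\theta-\sin\theta\cos\theta)\cot\theta=-\sin^2\theta.\tag{20}$$

This is the equation $\theta\cot\theta=\cos2\theta$. Its left side decreases and its right side increases on that interval, so $\theta\to\psi$. By (20), $1-\cot^2\psi=\psi/A$. Hence $\kappa_*(R)\log R\to2\psi\sqrt{\psi/(2A)}=c_*$. □

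*Remark 5.* Symmetrisation preserves the range. Theorems 1–3 therefore show that $\kappa_*(R)K/\mu$ is the exact minimax floor over all admissible laws of range at most $R$, including asymmetric ones.

In Theorem 2, the test problem and its dimension depend on the law. The next lemma removes this dependence. Let $B_k$ be the density of the Beta$(k,n-k)$ distribution.

**Lemma 5.** *Let $P$ be symmetric with range at most $R$, and let $c_k=0$ for $k>n/2$. Put $\chi(u)=\sum_kc_k[B_k(u)-B_k(1-u)]$. Then $D_1h_c(0)=-\delta\mathbf 1$, where for every $u_0\in(0,1/2)$,*

$$\delta\ge\frac{\big(\int_{u_0}^{1/2}\sqrt{\chi(u)}\,du\big)^2}{\log(R/(2u_0))}.$$

*Proof.* Let $Q$ be a nonincreasing function with $Q(U)\sim P$, and put $\Gamma(u)=u-\mathbb P(UX\ge Q(u))$. The $k$th largest of $n-1$ entries is the image under $Q$ of a variable with density $B_k$ and mean $k/n$. By symmetry, $\Gamma(1-u)=-\Gamma(u)$ almost everywhere. Thus (4) and (11) give

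$$\delta=\sum_kc_k\int_0^1\Gamma B_k=\int_0^{1/2}\Gamma\chi.$$

On $(0,1/2)$ we have $\chi\ge0$, because $B_k(u)/B_k(1-u)=((1-u)/u)^{n-2k}$. On the same interval,

$$\mathbb P(UX\ge Q(u))=\int_0^u\Big(1-\frac{Q(u)}{Q(s)}\Big)ds.$$

Hence $\Gamma=QI$, where $I(u)=\int_0^uds/Q(s)$. Consequently

$$\int_{u_0}^{1/2}\frac{du}{\Gamma(u)}=\log\frac{I(1/2)}{I(u_0)}\le\log\frac R{2u_0}.$$

The Cauchy–Schwarz inequality gives the claim. □

**Theorem 4.** *Let Assumptions 3 and 4 hold.*

*(a) For every $m\ge3$ and every admissible law of range $R$, there is a test problem with*

$$\lim_t\|w_t-w_*\|\ge\frac K{5\mu(3+\log R)}\quad\text{a.s.}$$

*(b) For every $\epsilon>0$ there is a single test problem such that, for all sufficiently large $R$ and every symmetric law of range at most $R$,*

$$\lim_t\|w_t-w_*\|\ge\frac{(c_*-\epsilon)K}{\mu\log R}\quad\text{a.s.}$$

*Proof.* (a) Take $n=3$, $c_1=1$ and $c_2=0$, so that $\chi(u)=2(1-2u)$. With $2u_0=e^{-3}$, Lemma 5 gives, for the law $\bar P$,

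$$\bar\delta\ge\frac{2(1-e^{-3})^3}{9(3+\log R)}>\frac{0.19}{3+\log R}.$$

For each of the eight ways of reversing the first three entries, put $z=D_1T_1(0)$ and $\delta=(1-\langle\mathbf 1,z\rangle)/3$. These eight values of $\delta$ average to $\bar\delta$, so we can choose one with $\delta\ge\bar\delta$.

By (4), $z$ is nonnegative, and so $p=z+\delta\mathbf 1$ is a probability vector. The function $h=T_1-\langle p,\cdot\rangle$ is nonnegative and $\sqrt2$-Lipschitz, and $D_1h(0)=-\delta\mathbf 1$. Apply Lemma 4, noting that $0.19\sqrt{3/2}>1/5$.

(b) Define a continuous nonincreasing function $J$ on $(0,1)$ by

$$J\Big(\frac{\theta-\sin\theta\cos\theta}{2A}\Big)=\cot\theta\quad(0<\theta\le\psi),\qquad J=\cot\psi\ \text{ on }[1/2,1).$$

Substitution and (20) give

$$\Big(\int_0^{1/2}\sqrt{-J'}\Big)^2=\frac{\psi^2}A,\qquad\iint J'(u)J'(u')\Lambda(u,u')\,du\,du'=\operatorname{Var}J(U)\le\int_0^1J^2=\frac\psi{2A}.$$

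Since $\psi^2/A=c_*\sqrt{\psi/(2A)}$, there is a continuous $\chi_0$, supported in some $[u_0,u_1]\subset(0,1/2)$, with

$$0\le\chi_0\le-J',\qquad\Big(\int\sqrt{\chi_0}\Big)^2>(c_*-\epsilon)\sqrt{\psi/(2A)}.$$

Take $c_k=\chi_0(k/n)/n$. By Bernstein's approximation theorem, $\chi\to\chi_0$ uniformly on $[0,1/2]$ as $n\to\infty$. By (14) and $\Lambda\ge0$, we have $\limsup_nK^2/n\le\psi/(2A)$. Fix a sufficiently large $n$. Lemma 5 then gives

$$\sqrt n\,\delta\ge(c_*-\epsilon)K/\log R\tag{21}$$

for all large $R$, uniformly over the laws in question. Apply Lemma 4. □

Thus no fixed law solves every problem when $m\ge3$. A growing range does.

**Theorem 5.** *Let $\eta_t=1/t$ and $\beta_t=t^{-\lambda}$, where $\lambda,\rho>0$ and $\lambda+\rho<1/2$. Let Assumptions 1–3 hold, except that the entries of $\Delta_t$ have a symmetric law $P_t$ on $\{t^{-\rho}\le|x|\le1\}$.*

*(a) If $P_t$ is $P^*_{t^\rho}$ rescaled by $t^{-\rho}$, then*

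$$\limsup_t\,(\log t)\|w_t-w_*\|\le\frac{c_*K}{\mu\rho}\quad\text{a.s.}$$

*(b) If also $\lambda+3\rho<1$, then on the problem of Theorem 4(b), every sequence $\{P_t\}$ gives*

$$\liminf_t\,(\log t)\|w_t-w_*\|\ge\frac{(c_*-\epsilon)K}{\mu\rho}\quad\text{a.s.}$$

*Proof.* The one-step inequalities above hold with $P=P_t$ and $b=t^\rho$. By Remark 2, $\kappa(P_t)$ is bounded. Since $b^2\eta_t\to0$ and $\sum_tt^{2\rho+2\lambda-2}<\infty$, inequality (8) again gives $\sup_t\mathbb EV_t<\infty$. Note also that

$$\frac{\log(t+1)}{\log t}\Big(1-\frac\mu t\Big)=1-\alpha_t,\qquad\alpha_t\sim\frac\mu t.$$

(a) Take $r_t=(\log t)^{-2}$ in (9), for $t\ge3$. By (6), $\mathbb E\|d_t\|^2=O(t^{2\rho+2\lambda})$, so $\sum_te_t\log(t+1)$ converges almost surely. Multiply (9) by $\log(t+1)$ and apply Lemma A.1 to $Y_t\log t$. Theorem 3 gives $\kappa(P_t)\log t\to c_*/\rho$, and the claim follows.

(b) Take $r_t=t^{-\lambda-\rho}(\log t)^{-2}$ in (13). Now $\mathbb E\|d_t\|^2=O(t^{2\rho})$, and $\sum_te_t\log(t+1)$ converges almost surely because $\lambda+3\rho<1$. Multiply (13) by $\log(t+1)$, use (21) with $R=t^\rho$, and apply Lemma A.1 to $-W_t\log t$. The claim follows from $\|w_t\|\ge\sqrt n\,W_t$. □

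## 4 | NUMERICAL EXAMPLES

The values in this section are evaluations of the formulas above, not simulations.

First take random signs and

$$f(w)=\tfrac12\|w\|^2+\max_iw^i-\tfrac13(w^1+w^2+w^3),\qquad w\in\mathbf R^3.$$

Here $\mathbb E[\max_j\Delta^j/\Delta^i]=1/4$, so $\delta=1/12$. By Lemma 4, noise-free SRDD converges almost surely to $(1/12,1/12,1/12)$, although the minimiser is zero.

Next take the uniform law on $[-5,-1]\cup[1,5]$ used in [1]. Let $\gamma\approx0.4078$ solve $3\gamma e^{1+\gamma}=5$. Put $\tau(x)=1+\log(x/5)$ for $x\ge3\gamma$ and $\tau(x)=-\gamma$ otherwise. Then $\mathbb E\tau(X)=0$. The law of $UX$ equals $(1-\tau)P$ on $[3\gamma,5]$ and is at least $(1-\tau)P$ on $[0,3\gamma)$. Also $\mathbb P(UX\le s)\le\mathbb P(X\le s)$ for $s<0$. So the law of $UX$ stochastically dominates $(1-\tau)P$, and (19) holds. This gives

$$\kappa(P)=\sqrt{\mathbb E\tau(X)^2}=\sqrt{1-\tfrac38(1+\gamma)^2}\approx0.507.$$

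The law chosen in [1] thus has about half the floor of random signs. Table 2 shows that it is close to optimal for its range, and that further gains require much larger ranges.

**TABLE 2** The optimal constant of Theorem 3

| $R$ | $1$ | $5$ | $100$ | $10^8$ |
|---|---|---|---|---|
| $\omega$ | $\sqrt3$ | 0.795 | 0.435 | 0.157 |
| $\kappa_*(R)$ | 1 | 0.48 | 0.27 | 0.10 |

## 5 | CONCLUSION

On nonsmooth strongly convex problems, the range of the perturbation determines the accuracy that SRDD can guarantee. We have found the exact worst-case floor of every symmetric law and an optimal law for every range. A polynomially growing range restores almost sure convergence, but at a logarithmic rate, far slower than that of spherical or Gaussian smoothing. The order of the optimal floor in dimension two remains open, as does the effect of dependent or differently distributed perturbation entries.

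## APPENDIX

The following standard fact about real sequences is used in Section 3.

**Lemma A.1.** *Suppose that, for all large $t$, we have $\alpha_t>0$ and*

$$x_{t+1}\le(1-\alpha_t)x_t+\alpha_tu_t+e_t.$$

*If $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\sum_te_t$ converges, then $\limsup_tx_t\le\limsup_tu_t$.*

*Proof.* Put $E_t=\sum_{s\ge t}e_s$, which tends to zero. Fix $u>\limsup_tu_t$ and let $z_t=x_t+E_t-u$. For large $t$,

$$z_{t+1}\le(1-\alpha_t)z_t+\alpha_t(u_t+E_t-u)\le(1-\alpha_t)z_t.$$

Since $\sum_t\alpha_t=\infty$, it follows that $\limsup_tz_t\le0$. □
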